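# Certifying Regret in Smooth Non-Stationary Bandits: A Three-Halves Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Suk (2024) showed that one $K$-armed bandit algorithm attains the minimax dynamic regret on every Hölder class of gap functions. The guarantee involves the unknown exponent $\beta$ and coefficient $\lambda$, so the user cannot evaluate it. We determine how far it can be upgraded to a *certificate*: a regret bound computed from the data and valid over a trusted class with exponent $\gamma$.

For fixed $K$ and $\gamma\ge 1/6$, an adaptive algorithm can certify the minimax rate if and only if $\beta\le 3\gamma/2$. If only Lipschitz drift is trusted, an algorithm with $\tilde O(\sqrt T)$ regret on stationary environments can certify $T^{5/8}$ on them and no better, up to logarithms. The factor two familiar from nonparametric confidence balls is reached only by giving up adaptivity. We find the full trade-off between regret and certificate size. Under mild conditions we also find its dependence on $K$, which shows that certification is free when there are many arms.

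Finally, we answer Suk's question about the factor $\sqrt{\beta+1}$ in the regret bound: the correct factor on the drift term is $1/\sqrt{\beta+1}$.

## 1 Introduction

A learner in a $K$-armed bandit plays one arm in each of $T$ rounds and sees only the reward of that arm. When the mean rewards drift, the learner is judged by its dynamic regret, the loss against the best arm of each round.

Suk (2024) studied environments whose gaps are $(\beta,\lambda)$-Hölder in time. The minimax regret has order $\sqrt{KT}+\rho_K(\beta,\lambda)$, capped at $T$, where
$$\rho_K(\beta,\lambda)\doteq T^{\frac{\beta+1}{2\beta+1}}\lambda^{\frac1{2\beta+1}}K^{\frac{\beta}{2\beta+1}}.$$
The META algorithm of Suk and Kpotufe (2022) attains this rate up to logarithms without knowing $\beta$ or $\lambda$.

An algorithm tuned to a known class comes with a regret bound that its user can report. An adaptive algorithm may do much better, but its guarantee does not tell the user whether it did. Suk observes, citing Low (1997), that confidence intervals cannot adapt to smoothness, and that META manages without them. Total regret is a single aggregate, however, and might be bounded from the data even though individual gaps cannot.

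We show that this is possible up to a sharp limit. With few arms, an adaptive learner that trusts smoothness $\gamma$ can certify the rate of smoothness $3\gamma/2$, and nothing faster.

### 1.1 Further Discussion on Related Works

**Smooth Non-Stationary Bandits.** Slivkins (2014), Krishnamurthy and Gopalan (2021), Manegueu et al. (2021) and Jia et al. (2023) treat known smoothness. Suk (2024) treats unknown smoothness, and Akhtar et al. (2026) extend that work to a continuum of arms. Our algorithm re-examines arms on random intervals of all lengths, an idea taken from Auer et al. (2019) and Suk and Kpotufe (2022).

**Inference in Bandits.** Simchi-Levi and Wang (2023) study trade-offs between regret and estimation. The closest work we know is by Sahu and Wells (2026). For $\beta\le1$, they find the regret needed for simultaneous confidence intervals on the current gaps, and show that a regret constraint limits adaptation of the widths. Their pointwise lower bounds do not apply to cumulative regret, for which partial adaptation is possible. Performance certificates appear in stationary reinforcement learning (Dann et al., 2019) and Lipschitz optimization (Bachoc et al., 2021).

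**Adaptive Confidence Sets.** An $L_2$ confidence ball that is valid at smoothness $\gamma$ can adapt up to smoothness $2\gamma$ (Juditsky and Lambert-Lacroix, 2003; Cai and Low, 2006; Robins and van der Vaart, 2006). We borrow two tools from this literature: random-sign alternatives (Ingster and Suslina, 2003) and estimation of a quadratic functional. Foster et al. (2019) use the latter for bandit model selection. In our problem the design is sequential and informative observations cost regret, which changes both the threshold and the role of $K$.

### 1.2 Contributions

1. We prove a lower bound on every valid certificate in terms of the algorithm's regret on stationary environments (Theorem 1).
2. We give an algorithm that matches it (Theorem 2). The algorithm uses no smoothness parameter, and one run yields a certificate for any trusted class.
3. We deduce the thresholds $3\gamma/2$ for adaptive algorithms and $2\gamma$ for arbitrary ones, together with the dependence on $K$ (Corollary 3).
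4. As a second result, we determine the minimax regret up to constants free of $\beta$ (Theorem 4).

| Algorithm | Adaptive? | Reportable regret bound |
|---|---|---|
| Tuned to Lipschitz drift (Slivkins, 2014) | No | $K^{1/3}T^{2/3}$ (a priori) |
| META (Suk, 2024) | Yes | $K^{1/3}T^{2/3}$ (a priori) |
| This work (optimal among adaptive algorithms) | Yes | $\sqrt{KT}+\min\{K^{3/8}T^{5/8},T^{2/3}\}$ |
| This work (optimal among all algorithms) | No | $\sqrt{KT}+\min\{K^{2/5}T^{3/5},T^{2/3}\}$ |

*Table 1. The user trusts only that the gaps are 1-Lipschitz, and the environment happens to be stationary. Logarithms are omitted.*

## 2 Problem Setup

### 2.1 Preliminaries and Notation

Let $2\le K\le T$. The rewards $Y_t(a)\in[0,1]$ are independent across rounds, and their means $\mu_t(a)$ are fixed in advance. An algorithm plays $\pi_t$ and observes $Y_t(\pi_t)$. Define
$$\delta_t(a)\doteq\max_{a'}\mu_t(a')-\mu_t(a),\qquad \mathrm{Reg}\doteq\sum_{t=1}^T\delta_t(\pi_t).$$
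The symbols $\lesssim$, $\tilde O$ and $\tilde\Theta$ hide constants and powers of $\log T$ that depend only on the Hölder exponents.

### 2.2 Smooth Environments and Certificates

**Definition 1** (Tsybakov, 2009; Suk, 2024). Let $m=\lceil\beta\rceil-1$. A function $f$ on $[0,1]$ is *$(\beta,\lambda)$-Hölder* if it is $m$ times differentiable and $|f^{(m)}(x)-f^{(m)}(y)|\le\lambda|x-y|^{\beta-m}$. The class $\Sigma(\beta,\lambda)$ consists of the environments in which every arm has $\delta_t(a)=f_a(t/T)$ for some such $f_a$.

A drift common to all arms is unrestricted. Stationary environments belong to every class, including those with $\lambda=0$.

**Definition 2.** A *certificate* is a function $\hat R\in[0,T]$ of the algorithm's observations and internal randomness. It is *$\alpha$-honest* over the trusted class $\Sigma(\gamma,\Lambda)$ if $\mathbb P(\mathrm{Reg}>\hat R)\le\alpha$ throughout that class. *Honest* means $1/T$-honest.

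An algorithm is *adaptive* if $\mathbb E\,\mathrm{Reg}\lesssim\sqrt{KT}+\rho_K(\beta,\lambda)$ on every $\Sigma(\beta,\lambda)$.

## 3 Certificate Lower Bound

The trade-off between regret and certificate size is governed by
$$\Psi(R)\doteq\min\left\{T\Lambda^{\frac1{3\gamma+1}}\Big(\frac{K^2}{TR}\Big)^{\frac{\gamma}{3\gamma+1}},\ \rho_1(\gamma,\Lambda)\right\}.$$

**Theorem 1** (Proof in Appendix A). *Let $\gamma>0$ and $T^{-1/2}\le\Lambda\le T^\gamma$. Suppose an algorithm has expected regret at most $R$ on every stationary environment, and $\hat R$ is $1/8$-honest over $\Sigma(\gamma,\Lambda)$. Then on some stationary environment, with probability at least $1/4$,*
$$\hat R\ge c_\gamma\big(\Psi(R)+\Lambda T^{1-\gamma}\big),$$
*where $c_\gamma>0$ depends only on $\gamma$.*

An adaptive algorithm has $R=\tilde O(\sqrt{KT})$. The factor $3/2$ comes from the identity
$$\Psi(\sqrt{KT})=\min\{\rho_K(3\gamma/2,\Lambda),\ \rho_1(\gamma,\Lambda)\}.\tag{1}$$

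**Remark 1.** The hard environments have smooth rewards as well as smooth gaps, so the bound also holds in the smooth-reward model. Taking $\Lambda=T^\gamma$ shows that, without a trusted class, certificates must be linear in $T$.

## 4 Certificate Upper Bound

**Theorem 2** (Proof in Appendix B). *Let $\sqrt{KT}\le R\le T$. The algorithm of Section 5, whose only inputs are $K,T,R$, has the following properties.*

*(a) On every $\Sigma(\beta,\lambda)$, with probability at least $1-1/T$, $\ \mathrm{Reg}\lesssim R+\rho_K(\beta,\lambda)$.*

*(b) For every $(\gamma,\Lambda)$, it has a certificate that is honest over $\Sigma(\gamma,\Lambda)$ and satisfies, on every $\Sigma(\gamma,\Lambda)\cap\Sigma(\beta,\lambda)$, with probability at least $1-1/T$,*
$$\hat R\lesssim R+K^{\frac{(1/2-\beta)_+}{2\beta+1}}\rho_K(\beta,\lambda)+\Psi(R)+\Lambda T^{1-\gamma}K^\gamma .$$

By the *optimal size* we mean the smallest worst-case value of $\mathbb E\hat R$ on $\Sigma(\gamma,\Lambda)\cap\Sigma(\beta,\lambda)$, among certificates honest over $\Sigma(\gamma,\Lambda)$.

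**Corollary 3** (Proof in Appendix C). *Let $\gamma\le\beta$ and let $T$ be large.*

*(i) For fixed $K$ and $\lambda=\Lambda=1$, the optimal size among adaptive algorithms is*
$$\tilde\Theta\big(\rho_K(\min\{\beta,3\gamma/2\},1)+T^{1-\gamma}\big).$$

*(ii) Let $K$ be arbitrary, $\beta\ge1/2$, $\ T^{-1/2}\le\Lambda\le(T/K)^{\gamma-1/2}$ and $\rho_K(\beta,\lambda)\le\rho_K(\gamma,\Lambda)$. The optimal size is*
$$\tilde\Theta\Big(\sqrt{KT}+\rho_K(\beta,\lambda)+\min\{\rho_K(s\gamma,\Lambda),\rho_1(\gamma,\Lambda)\}\Big),$$
*with $s=3/2$ among adaptive algorithms and $s=2$ among all algorithms.*

In (i), the term $T^{1-\gamma}$ is dominated when $\gamma\ge1/6$, which gives the threshold $\beta\le3\gamma/2$. For $\gamma<1/6$ the threshold is $\beta\le\gamma/(1-2\gamma)$.

**Remark 2** (Many arms). The quantity $\rho_1(\gamma,\Lambda)$ does not grow with $K$. If $\gamma\ge1/2$, $\Lambda=1$ and $K\ge T^{1/(2\gamma+1)}$, then it is at most $\sqrt{KT}$, and the minimax rate can be certified for every $\beta\ge\gamma$.

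**Remark 3.** When $\beta<1/2$ or $\Lambda>(T/K)^{\gamma-1/2}$, our bounds can differ by a power of $K$. We have not optimized the logarithmic factors.

## 5 Details of the Algorithm

The algorithm follows a leader and audits it against random arms on random intervals. The audits reveal when the leader should be reselected more often. They also estimate the total energy of fluctuations that are too brief to be detected individually.

Set $\ell=\lceil\log_2T\rceil$, $\theta=\ell^3$ and $L=3\ell+1$.

**Episodes and Blocks.** Each episode has a *cap* $W$. The first cap is the largest power of two not exceeding $KT^2/R^2$. An episode is cut into blocks of lengths $1,1,2,4,\dots,W,W,W,\dots$. Dyadic intervals are taken relative to the start of the episode, so each block is dyadic. Each block has a *leader* $b$, which is arm 1 in the first block.

The episode stops as soon as it has raised more than $\theta T/W$ flags, as defined below. The next episode has cap $W/2$.

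**Comparisons.** There are $L$ *lanes*. One is the selection lane. Each length $2,4,\dots,2^\ell$ has one watch lane and two recording lanes. In every round:

1. Draw a lane uniformly. It names a challenger $a$, which by default is $b$.
2. Draw a uniform sign $\xi_t$. Play $b$ if $\xi_t=1$, and $a$ otherwise.
3. Record $X_t=2\xi_tY_t(\pi_t)$.

Given the challenger, $X_t$ has mean $x_t(a)\doteq\mu_t(b)-\mu_t(a)=\delta_t(a)-\delta_t(b)$.

**Selecting Leaders.** At the start of a block of length $w$, every arm is active and has score $G(a)=0$. The selection lane draws $a\in[K]$ uniformly. If $a$ is active, the lane names it and adds $KLX_t$ to $G(a)$. An arm becomes inactive once $G(a)>2\theta\sqrt{Kw}$. The arm with the smallest final score leads the next block.

**Audits.** For a block of length $w$, put $N=w/(K\theta)$. A dyadic interval $I$ in the block is *eligible* if $2\le|I|\le N$. Independently, each eligible $I$ is audited with probability $p_I=\sqrt{|I|/N}$, against a uniformly drawn arm $a$.

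The audit treats the two halves of $I$ separately. From the start of a half $J$, the three lanes of length $|I|$ name $a$. Whenever a dyadic $J'\subseteq J$ ends, compute
$$\hat S(J')=L\sum_{t\in J'\text{ in the watch lane}}X_t .$$
If $|\hat S(J')|>9\theta\sqrt{|J'|}$, the half is *aborted*, and its lanes return to the default for the rest of $J$. A half that is never aborted is *complete*. If both halves are complete, also compute $\hat S(I)$.

When $I$ ends, the audit raises a *flag* if both of the following hold:

- (F1) Some complete half $J$ has $\hat S(J)<2\theta\sqrt{|J|}$.
- (F2) Some computed sum has $|\hat S(J')|>7\theta\sqrt{|J'|}$.

An episode with $W<2K\theta$ has no audits, so there are at most $\ell+1$ episodes.

**The Certificate.** Given $(\gamma,\Lambda)$, let $d$ be the least power of two with $d\ge\lceil\gamma\rceil$. For each power of two $h\le T$, let $n$ be the least power of two with
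$$n\ge\max\big\{K\theta^3,\ \min\{h,\ K^2h^{3/2}/R\}\big\}.\tag{2}$$
Call $h$ *admissible* if $dn\le T$ and $\Lambda(dn/T)^\gamma\le h^{-1/2}$.

Consider a complete half $J$, with $dn<|J|\le h$, of an audit that ended within its episode. Cut $J$ into *bins* $c$ of length $n$. Let $A_c$ and $B_c$ be the averages of $X_t$ over the rounds of $c$ in the audit's two recording lanes, with an empty average set to zero. Let $\bar A,\bar B$ be their means over the bins. Put
$$U(J)=n\sum_c(A_c-\bar A)(B_c-\bar B),\qquad\omega_J=K\sqrt{N/2},\qquad\hat Q_h=\sum_J\omega_JU(J).$$
With $\hat W$ the final cap and $C_0$ a sufficiently large universal constant, define
$$\hat R=\min_{h\text{ admissible}}\Big\{4\hat Q_h+\theta^{C_0}\,T\Big(\sqrt{K/\hat W}+h^{-1/2}\Big)\Big\},\tag{3}$$
clipped to $[0,T]$. Set $\hat R=T$ if no $h$ is admissible or if $T$ is below a constant depending on $\gamma$.

## 6 Sharp Dependence on the Hölder Exponent

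Following Suk and Kpotufe (2022), let $\tau_0=1$. Let $\tau_{i+1}$ be the first round after $\tau_i$ such that every arm has an interval $I\subseteq[\tau_i,\tau_{i+1}]$ with $\sum_{t\in I}\delta_t(a)\ge\sqrt{K|I|}$. The last phase ends at $T+1$. Up to logarithms, the regret of META is at most $\sum_i\sqrt{K(\tau_{i+1}-\tau_i)}$.

Suk (2024) bounds this sum by a constant times $\sqrt{\beta+1}\,(\sqrt{KT}+\rho_K(\beta,\lambda))$, and asks whether the factor $\sqrt{\beta+1}$ is needed. The hypotheses of the next theorem hold whenever this expression is at most $T/3$.

**Theorem 4** (Proof in Appendix C). *Suppose $\lceil\beta\rceil K\le T$ and $\rho_K(\beta,\lambda)\le T/3$. Up to universal constants, the minimax expected regret on $\Sigma(\beta,\lambda)$ is*
$$\sqrt{KT}+\frac{\rho_K(\beta,\lambda)}{\sqrt{\beta+1}}.$$
*On this class, $\sum_i\sqrt{K(\tau_{i+1}-\tau_i)}$ is at most a universal constant times the same quantity.*

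## Appendix A. Proof of the Certificate Lower Bound (Theorem 1)

**Overview of Argument.** We start from a stationary environment with gap $\epsilon$. In each short cell, we move one random suboptimal arm up or down. The random sign cancels the first-order information. A learner with small regret therefore cannot exclude the perturbed environment, in which its regret has order $T\epsilon$.

**Bumps.** Fix an integer $q\ge\gamma$. Convolve the indicators of $[\frac1{16},\frac{15}{16}]$ and $[\frac3{16},\frac{13}{16}]$ with $q$ copies of the uniform density on $[-\frac1{16q},\frac1{16q}]$. Call the results $\varphi_1$ and $\varphi_2$. Both take values in $[0,1]$, and:

- $\varphi_1$ vanishes outside $[0,1]$ and equals 1 on the support of $\varphi_2$;
- $\varphi_2=1$ on $[\frac14,\frac34]$;
- the $j$-th derivatives are bounded by $(16q)^j$ for $j\le q$ (almost everywhere when $j=q$).

Cut time into $\lfloor T/n\rfloor$ cells of $n$ rounds, followed by a remainder. In cell $j=0,1,\dots$, evaluate the bumps at $(t-\frac12)/n-j$. At least $n/3$ rounds of each cell have $\varphi_1=\varphi_2=1$.

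Place one copy of $\varphi_i$ in each cell, with a coefficient in $[-1,1]$. Since $\min\{2,z\}\le2z^s$ for $0<s\le1$, the derivative bounds show that the resulting function is
$$\big(\gamma,\ 2(16qT/n)^\gamma\big)\text{-Hölder}.\tag{4}$$

**Environments.** Take $q=\lceil\gamma\rceil$ and
$$\eta=\max\{\Psi(R)/T,\ \Lambda T^{-\gamma}\},\qquad n=\lfloor T(\eta/\Lambda)^{1/\gamma}\rfloor,\qquad\epsilon=c\eta,$$
where $c>0$ is small and depends only on $\gamma$. The assumption on $\Lambda$ gives $\eta\le\min\{1,\Lambda\}$, so $1\le n\le T$. Moreover,
$$n\eta^2\le1,\qquad(n-1)\eta^3R\le K^2.\tag{5}$$
Indeed, either $n=1$, or $\eta=\Psi(R)/T$ and the two inequalities follow from the two terms of $\Psi$.

All rewards are Bernoulli. Under $P_0$, arm 1 has mean $\frac12+\epsilon$ and the other arms have mean $\frac12$.

Under the mixture $P_1$, each cell independently draws a uniform arm $a_j\ne1$ and a uniform sign $s_j$. In that cell, the mean of $a_j$ becomes $\frac12+s_j\epsilon(\varphi_1+\varphi_2)$. The best mean is then exactly
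$$\tfrac12+\epsilon+\epsilon\varphi_2\mathbf 1\{s_j=1\}.$$
Each gap is thus a constant plus bumps with coefficients in $[-\epsilon,\epsilon]$. By (4), its Hölder coefficient is at most $4\epsilon(16qT/n)^\gamma\le4c(32q)^\gamma\Lambda\le\Lambda$. So every environment in the mixture lies in $\Sigma(\gamma,\Lambda)$.

**Information in One Cell.** Work under $P_0$, condition on the past, and number the rounds of the cell $1,\dots,n$. Put
$$\sigma_t=2Y_t(\pi_t)-1,\qquad u_t=2\epsilon(\varphi_1+\varphi_2)\le u\doteq4\epsilon.$$
By (5), $nu^2\le1/2$. For $a\ne1$, define
$$Z_t^{a,\pm}=\prod_{r\le t:\ \pi_r=a}(1\pm u_r\sigma_r),\qquad E_t^a=\frac{Z_t^{a,+}+Z_t^{a,-}}2,\qquad O_t^a=\frac{Z_t^{a,+}-Z_t^{a,-}}2.$$
These are martingales that move only when $a$ is played. In such a round, $E^a$ increases by $u_t\sigma_tO^a_{t-1}$ and $O^a$ increases by $u_t\sigma_tE^a_{t-1}$. Also,
$$(E_t^a)^2-(O_t^a)^2=Z_t^{a,+}Z_t^{a,-}\in[1/2,1].\tag{6}$$

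Let $\nu_a$ be the number of plays of $a$ in the cell, and let $v_a=\mathbb E(E_n^a-1)^2$. Since $O_0^a=0$ and $(O^a)^2$ is a submartingale,
$$v_a=\mathbb E\sum_tu_t^2\mathbf 1\{\pi_t=a\}(O_{t-1}^a)^2\le(n-1)u^2\,\mathbb E(O_n^a)^2 .$$
By (6),
$$\mathbb E(O_n^a)^2=\mathbb E\sum_tu_t^2\mathbf 1\{\pi_t=a\}(E_{t-1}^a)^2\le u^2\,\mathbb E\nu_a+v_a.$$
Hence $v_a\le2(n-1)u^4\,\mathbb E\nu_a$.

The likelihood ratio of the cell is $Z=\frac1{K-1}\sum_{a\ne1}E_n^a$, which is at least $1/2$ by (6). The martingales $E^a$ are orthogonal, because no two move in the same round. Using $-\log z\le1-z+(z-1)^2$ for $z\ge1/2$, we get
$$\mathbb E[-\log Z]\le\frac{\sum_av_a}{(K-1)^2}.$$

**Conclusion.** Let $\nu$ count all plays of arms other than 1, so that $\mathbb E_0\nu\le R/\epsilon$. The chain rule and (5) give
$$\mathrm{KL}(P_0\|P_1)\le\frac{512(n-1)\epsilon^3R}{(K-1)^2}\le2048c^3.$$
For small $c$, Pinsker's inequality bounds the total variation distance by $1/16$.

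Let $\mathcal A=\{\hat R<T\epsilon/24,\ \nu<T/24\}$. Under $P_0$ we have $\mathrm{Reg}=\epsilon\nu$, so honesty gives
$$P_0(\hat R<T\epsilon/24)\le P_0(\mathcal A)+1/8.$$

Under $P_1$, at least half of the signs are positive with probability at least $1/2$. In each such environment, arm 1 has gap $\epsilon$ in at least $T/12$ rounds, so $\mathcal A$ implies $\mathrm{Reg}>T\epsilon/24>\hat R$. Honesty then gives $P_1(\mathcal A)\le9/16$. Therefore
$$P_0(\hat R<T\epsilon/24)\le\tfrac9{16}+\tfrac1{16}+\tfrac18=\tfrac34.\qquad\square$$

## Appendix B. Proof of the Certificate Upper Bound (Theorem 2)

**Overview of Argument.** For each arm, we cut time into maximal dyadic intervals on which auditing that arm is cheap, as in a Calderón–Zygmund decomposition. On these intervals, the leader's regret is controlled by the flags and a quadratic functional (Lemma 6). The recording lanes estimate that functional (Lemma 8). Smoothness makes both the flags and the functional small (Lemmas 7 and 9).

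**Preliminaries.** We may assume that $T$ exceeds a constant depending on the exponents involved. The honesty claim involves only $\gamma$. In Lemmas 5–9, the hidden powers of $\log T$ are universal.

An event holds *w.o.p.* (with overwhelming probability) if it fails with probability at most $e^{-c\ell^2}$. This permits union bounds over polynomially many events. We use the following Chernoff bound: if $Z$ is a sum of independent variables in $[0,z]$, then w.o.p.
$$\tfrac12\mathbb EZ-\theta z\le Z\le2\mathbb EZ+\theta z.\tag{7}$$

Fix an episode and condition on the past. We analyse the episode as if it ran until round $T$. Concentration bounds are proved for each fixed last round, and so hold for the actual one by a union bound. In this unstopped run, the leaders depend only on the selection lane. They are therefore independent of the audit schedule, and we apply (7) conditionally on them.

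Write $\varepsilon=\sqrt{K/W}$. Since $W\le KT^2/R^2\le T$,
$$\sum_{\rm blocks}w\le2T,\qquad\sum_{\rm blocks}\frac w{\sqrt N}=\sum_{\rm blocks}\sqrt{\theta Kw}\lesssim T\varepsilon,\qquad\sqrt N\le\min\{T/R,\ T\varepsilon\}.\tag{8}$$

For a dyadic interval $J$ inside a block, put
$$S_a(J)=\sum_{t\in J}x_t(a),\qquad\|a\|_J=\max_{\text{dyadic }J'\subseteq J}\frac{|S_a(J')|}{\sqrt{|J'|}}.$$
Call $J$ *quiet* for $a$ if $\|a\|_J\le8\theta$. Single rounds are always quiet.

The following two estimates hold w.o.p.

- **(E1)** Every computed $\hat S(J')$ is within $\theta\sqrt{|J'|}$ of $S_a(J')$. This is Azuma's inequality with increments $O(L)$.
- **(E2)** In each block with $w\ge K$, the score $G(a)$ stays within $\theta\sqrt{Kw}$ of the sum of $x_t(a)$ over the rounds in which $a$ has been active. This is Freedman's inequality with increments and conditional variances $O(KL)$.

By (E1), an audited quiet half is complete, and a complete half has $\|a\|_J\le10\theta$.

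### B.1 Bounding the Regret

Let $b_t$ be the leader at round $t$.

**Lemma 5.** *W.o.p., $\sum_t(\delta_t(\pi_t)-\delta_t(b_t))\lesssim T\varepsilon$, where the sum runs over the episode.*

*Proof.* By Azuma's inequality, the sum is within $\theta\sqrt T$ of
$$\frac1{2L}\Big(\frac1K\sum_a\sum_{t:\ a\text{ active}}x_t(a)+3\sum_{\text{audits }(a,I)}\ \sum_{t:\text{ audit running}}x_t(a)\Big).$$
By (E2), an arm accumulates at most $3\theta\sqrt{Kw}+1$ in a block while it is active. For $w<K$ this bound is trivial. By (8), the first term is $\lesssim T\varepsilon$.

In an audited half, the running rounds other than the last form a union of dyadic intervals of distinct lengths. None of these caused an abort, so by (E1) an audit contributes $O(\theta\sqrt{|I|})$. The sum of $\sqrt{|I|}$ over audited intervals has mean at most $\ell\sum w/\sqrt N$, and each term is at most $T\varepsilon$. Now apply (7) and (8). $\square$

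Let $n$ and $h$ be powers of two. Let $\mathcal D$ consist of the halves, of length at most $h$, of eligible intervals that end within the episode. This family is closed under taking dyadic subintervals. In a block with $N\ge2$, let $k_0$ be the smaller of $h$ and half the largest eligible length, so that $k_0\ge\min\{h,N/4\}$.

Write $\bar x_c$ and $\bar x_J$ for the averages of $x_t(a)$ over a bin $c$ and over $J$. Define
$$V_a(J)=n\sum_{c\subseteq J}(\bar x_c-\bar x_J)^2,\qquad Q_\kappa=\sum_a\ \sum_{\substack{J\in\mathcal D,\ |J|>dn\\ \|a\|_J\le\kappa\theta}}\sqrt{|J|}\,V_a(J).$$

**Lemma 6.** *Suppose the environment lies in $\Sigma(\gamma,\Lambda)$, $n\ge K$ and $dn\le T$. Put $\zeta=\Lambda(dn/T)^\gamma$. W.o.p., the regret of the episode is at most*
$$Q_8+T\zeta+\tilde O\big(T\varepsilon+T/\sqrt h\big).$$

*Proof.* By Lemma 5, it suffices to bound $\sum_t\delta_t(b_t)$.

*Critical pairs.* Let $I$ be eligible and end within the episode. Call $(a,I)$ *critical* if $I$ is not quiet for $a$ but has a quiet half $J$ with $S_a(J)<\theta\sqrt{|J|}$.

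An audit of a critical pair raises a flag. The half $J$ gives (F1). If the other half is aborted, then (F2) holds. Otherwise all dyadic sums in $I$ are computed, and (F2) follows from (E1).

The episode raises at most $\theta T/W+\ell$ flags. By (7), $\sum_{\rm critical}p_I/K\lesssim T/W$. Since $p_I\ge\varepsilon\sqrt{|I|}$, this gives
$$\sum_{\text{critical }(a,I)}\sqrt{|I|}\lesssim T\varepsilon.\tag{9}$$

*Roots.* Partition the episode into *roots*: the maximal elements of $\mathcal D$, and the single rounds they leave uncovered. In a block with $N\ge2$, roots have length $k_0$, except for at most three of each shorter length at the end of the episode. A block with $N<2$ has at most $w\le w\sqrt{2/N}$ roots, all single rounds. By (8),
$$\sum_{\text{roots }J}\sqrt{|J|}\lesssim T\varepsilon+T/\sqrt h.\tag{10}$$

*Pieces.* By Lemma 11, there are arms $a_t^*$, constant on dyadic intervals of length $dn$, with $\delta_t(a_t^*)\le\zeta$. For each arm $a$, cut every root into its maximal quiet dyadic subintervals, called the *pieces* of $a$. Then
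$$\sum_t\delta_t(b_t)\le T\zeta+\sum_a\sum_{\text{pieces }J\text{ of }a}D(a,J),\qquad D(a,J)\doteq-\sum_{t\in J:\ a_t^*=a}x_t(a).$$
Let $k=|J|$, $\Delta=\theta/\sqrt k$ and $k_a=\#\{t\in J:a_t^*=a\}$. We claim that
$$D(a,J)\le k_a(\Delta-\bar x_J)+\mathbf 1\{k>dn\}\frac{V_a(J)}{4\Delta}.\tag{11}$$
If $k\le dn$, then $k_a\in\{0,k\}$ and (11) is immediate. Otherwise, multiply the inequality
$$-\bar x_c\le\Delta-\bar x_J+\frac{(\bar x_c-\bar x_J)^2}{4\Delta}$$
by $n$, and sum over the bins on which $a_t^*=a$.

The second terms in (11) sum to at most $Q_8$. The first term is at most $9\theta k_a/\sqrt k$, because $J$ is quiet. For pieces that are roots, we use $\sum_ak_a\le k$ and (10). Any other piece has an eligible parent that is not quiet, so its first term is nonpositive unless that parent is critical for $a$. A critical pair accounts for at most two pieces, and (9) finishes the proof. $\square$

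Define $n^*$ by $\lambda(n^*/T)^\beta=\sqrt{K/n^*}$, with $n^*=\infty$ if $\lambda=0$. Then $\rho_K(\beta,\lambda)=T\sqrt{K/n^*}$.

**Lemma 7.** *On $\Sigma(\beta,\lambda)$, w.o.p. no episode with $W\le n^*$ is stopped by flags. Consequently, $T\sqrt{K/\hat W}\le2(R+\rho_K(\beta,\lambda))$.*

*Proof.* Let $q=\lceil\beta\rceil$, and consider a block with $N\ge2$. Its predecessor has length $w'\in\{w/2,w\}$, so $w'\ge qK$. By Lemma 11, some arm has gap at most $\sqrt{K/w'}$ throughout the predecessor. By (E2), that arm stays active.

The new leader $b$ has a score no larger, so it also stayed active. By (E2), its total gap over the predecessor is at most $3\theta\sqrt{Kw'}$. Gaps are nonnegative, so its average gap on each of $q$ consecutive subintervals of length $\lfloor w'/q\rfloor$ is $O(\theta\sqrt{K/w})$. Lemma 12(b), applied to the union of the two blocks, gives
$$\delta_t(b)\le C_\beta\theta\sqrt{K/w}=C_\beta\sqrt{\theta/N}$$
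on the current block.

Fix an arm $a$ and an eligible length $2k$, and put $\Delta=\theta/\sqrt k$. For large $T$, the last display gives $x_t(a)\ge-\Delta$ on the block. By Lemma 12(a), $x_t(a)$ is within $\Delta/4$ of a polynomial $p$ of degree less than $q$ on the block.

Suppose $(a,I)$ raises a flag and $|I|=2k$. By (F1) and (E1), some round of $I$ has $x_t(a)<3\Delta$. By (F2) and (E1), some round has $|x_t(a)|>6\theta/\sqrt{2k}>4\Delta$, and hence $x_t(a)>4\Delta$. So $p-3.5\Delta$ changes sign within $I$.

For each arm and length, fewer than $q$ intervals contain such a sign change, and they are determined by the leader. The expected number of these pairs audited in a block is at most $q\sum_{2^j\le N}\sqrt{2^j/N}\le4q$.

There are at most $T/W+\ell+1$ blocks. For large $T$, the total expectation is therefore below one sixth of $\theta T/W$. By Chernoff's bound, the count exceeds $\theta T/W$ with probability at most $2^{-\theta}$. It follows that $\hat W$ is either the first cap or greater than $n^*/2$. $\square$

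**Proof of Theorem 2(a).** Apply Lemma 6 with $(\beta,\lambda)$ in place of $(\gamma,\Lambda)$. Take $dn$ to be the largest power of two not exceeding $\min\{n^*,T\}$, and take $h=n$. If this does not give $n\ge K$, then $R+\rho_K(\beta,\lambda)\gtrsim T$ and there is nothing to prove. Otherwise $Q_8=0$ and $T\zeta+T/\sqrt h\lesssim R+\rho_K(\beta,\lambda)$. Sum over the episodes and use Lemma 7. $\square$

### B.2 Honesty of the Certificate

**Lemma 8.** *Suppose the environment lies in $\Sigma(\gamma,\Lambda)$ and $h$ is admissible. W.o.p., the contribution $\hat Q$ of the episode to $\hat Q_h$ satisfies*
$$\tfrac14Q_8-\tilde O(T/\sqrt h)\le\hat Q\le3Q_{10}+\tilde O(T/\sqrt h).$$

*Proof.* If $n\ge h$, all the sums are empty. Otherwise (2) gives $nR\ge K^2h^{3/2}$. By (7) and (8), w.o.p.
$$\sum_{\substack{I\text{ audited}\\|I|\le2h}}\sqrt N\,|I|\lesssim T\sqrt h,\qquad\sum_{\substack{I\text{ audited}\\|I|\le2h}}N|I|\lesssim\frac{T^2\sqrt h}R.\tag{12}$$
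Indeed, the first sum has mean $O(T\sqrt h)$ and terms at most $N\sqrt{2h}\le T\sqrt{2h}$. The second bound follows from $\sqrt N\le T/R$. We now treat the three sources of randomness in turn.

*Lanes.* For a half $J$ audited against $a$, let $u_c$ and $v_c$ be the averages of $x_t(a)$ over the rounds of bin $c$ in the two recording lanes. Let $\operatorname{osc}_c$ be the maximum minus the minimum of $x_t(a)$ on $c$.

Apply Hoeffding's inequality, with a union bound over all pairs $(a,b)$. W.o.p., each lane has at least $n/(2L)$ rounds in every bin, and
$$|u_c-\bar x_c|,\ |v_c-\bar x_c|\le\theta\operatorname{osc}_c/\sqrt n.\tag{13}$$

Write $V=V_a(J)$. Applying Lemma 12(b) to $x_t(a)-\bar x_J$ on each dyadic group of $d$ bins gives
$$\sum_c\operatorname{osc}_c^2\le C_\gamma\frac{V+|J|\zeta^2}n.$$
Since $n\ge K\theta^3$, both $n\sum_c(u_c-\bar x_c)^2$ and $n\sum_c(v_c-\bar x_c)^2$ are at most $e\doteq C_\gamma(V+|J|\zeta^2)/(K\theta)$.

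For a vector $z$ indexed by the bins of $J$, let $z^\circ$ denote $z$ minus its mean. Put $\tilde V(J)=n\langle u^\circ,v^\circ\rangle$. By Cauchy–Schwarz, for large $T$,
$$|\tilde V-V|\le2\sqrt{Ve}+e\le V/4+5e\le V/2+|J|\zeta^2/K.\tag{14}$$
By (12) and $\zeta^2\le1/h$, we have $\sum_J\omega_J|J|\zeta^2/K\lesssim T/\sqrt h$.

*Rewards.* Condition on everything except the signs and rewards of the recording rounds. These never affect leaders, aborts or flags, so the set of halves entering $\hat Q$ is now fixed. Different halves use disjoint recording rounds. The variables $A_c-u_c$ and $B_c-v_c$ are therefore independent, centered and sub-Gaussian, with variance proxy $O(L/n)$.

Each half is complete, so $|\bar x_c|\le10\theta/\sqrt n$. With (13), this shows that w.o.p. all $|v_c|$ and $|A_c|$ are $O(\theta/\sqrt n)$. Now write
$$U(J)-\tilde V(J)=n\langle A-u,v^\circ\rangle+n\langle A^\circ,B-v\rangle.$$
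Sum with the weights $\omega_J$, and apply the sub-Gaussian tail bound to each of the two sums. For the second, condition also on all the $A_c$. By (12), w.o.p.
$$\Big|\hat Q-\sum_J\omega_J\tilde V(J)\Big|^2\lesssim\sum_J\frac{\omega_J^2|J|}n\lesssim\frac{K^2T^2\sqrt h}{nR}\le\frac{T^2}h.\tag{15}$$

*Schedule.* For $\kappa\in\{8,10\}$, let $Z_\kappa$ be the sum of $\omega_JV_a(J)$ over the audited pairs that appear in $Q_\kappa$. Since $\omega_Jp_I/K=\sqrt{|J|}$, its mean given the leaders is $Q_\kappa$. Each eligible interval contributes independently, and contributes at most
$$\tilde O\big(K\sqrt N\,h/n\big)\lesssim\frac{KTh}{nR}\le\frac T{\sqrt h}.$$
By (7), $Z_8\ge Q_8/2-\tilde O(T/\sqrt h)$ and $Z_{10}\le2Q_{10}+\tilde O(T/\sqrt h)$.

By (E1), the sum of $\omega_JV_a(J)$ over the halves entering $\hat Q$ lies between $Z_8$ and $Z_{10}$. Combining this with (14) and (15) proves the lemma. $\square$

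Sum Lemmas 6 and 8 over the episodes. W.o.p., every expression in the minimum (3) is at least $\mathrm{Reg}$. Hence $\hat R$ is honest.

### B.3 Size of the Certificate

**Lemma 9.** *Suppose the environment lies in $\Sigma(\beta,\lambda)$, $n\ge\theta$, and*
$$K^{\max\{\beta,1/2\}}\lambda(h/T)^\beta\le h^{-1/2}.\tag{16}$$
*Then $Q_{10}\lesssim T\varepsilon+T/\sqrt h$.*

*Proof.* Cut a block with $N\ge2$ into at most $2w/(Kk_0)$ windows of length $Kk_0$, the last possibly shorter. Fix a window, an arm $a$ and a dyadic length $k$ with $dn<k\le k_0$. Let $\mathcal J$ consist of the dyadic intervals $J$ of length $k$ in the window with $\|a\|_J\le10\theta$. We claim that
$$\sum_{J\in\mathcal J}\operatorname{osc}_J(x(a))^2\lesssim1/k.\tag{17}$$

If $\beta<1/2$, then by (16) the sum is at most
$$\frac{Kk_0}k\cdot4\lambda^2(k/T)^{2\beta}\le\frac4k.$$

If $\beta\ge1/2$, use Lemma 12(a) to write $x(a)=p+r$ on the window. By (16), $|r|\le2h^{-1/2}$ and
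$$\sum_{J\in\mathcal J}\operatorname{osc}_J(r)^2\le\frac{Kk_0}k\cdot\frac4h\Big(\frac k{Kk_0}\Big)^{2\min\{\beta,1\}}\le\frac4h.$$
By Lemma 12(b), $|x_t(a)|\le C_\beta\theta/\sqrt k$ on each $J\in\mathcal J$. So $|p|\le z$ at these rounds, for some $z=O(\theta/\sqrt k)$. The polynomial $p$, clipped to $[-z,z]$, has total variation at most $2\lceil\beta\rceil z$. Hence $\sum_{J\in\mathcal J}\operatorname{osc}_J(p)^2=O(z^2)$, which proves (17).

Since $V_a(J)\le k\operatorname{osc}_J(x(a))^2$, each window, arm and length contributes $\lesssim\sqrt k$ to $Q_{10}$. The block therefore contributes $\lesssim w/\sqrt{k_0}$. Sum over blocks using (8). $\square$

**Proof of Theorem 2(b).** It remains to bound $\hat R$. For a large constant $C_\gamma$, let
$$T\eta=C_\gamma\Big(R+K^{\frac{(1/2-\beta)_+}{2\beta+1}}\rho_K(\beta,\lambda)+\Psi(R)+\Lambda T(K\theta^3/T)^\gamma\Big).$$
If $\eta>1$ or $2dK\theta^3>T$, the claim follows from $\hat R\le T$. Otherwise let $h$ be the largest power of two not exceeding $\eta^{-2}$.

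The four terms of $T\eta$ play the following roles.

- The first gives $2dh\le T$, and so $dn\le T$.
- The second gives (16).
- By (2), the last two give $\Lambda(dn/T)^\gamma\le h^{-1/2}$. Here we use that the two terms of $\Psi(R)/T$ are the solutions $y$ of $\Lambda\big(K^2/(RTy^3)\big)^\gamma=y$ and $\Lambda\big(1/(Ty^2)\big)^\gamma=y$.

Thus $h$ is admissible, and Lemmas 7, 8 and 9 give $\hat R\lesssim T\eta$. $\square$

## Appendix C. Proofs of Corollary 3 and Theorem 4

We need a version of the lower bound of Suk (2024) that tracks $\beta$ and stays inside the trusted class. Its testing step is that of Auer et al. (2002).

**Lemma 10.** *Suppose $\gamma\le\beta$ and $\rho_K(\beta,\lambda)\le\min\{T,\rho_K(\gamma,\Lambda)\}$. Every algorithm has expected regret at least $c\big(\sqrt{KT}+\rho_K(\beta,\lambda)/\sqrt{\beta+1}\big)$ on some environment in $\Sigma(\beta,\lambda)\cap\Sigma(\gamma,\Lambda)$, where $c>0$ is universal.*

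*Proof.* Stationary environments force regret $c\sqrt{KT}$ (Auer et al., 2002). Let $q=\lceil\beta\rceil$ and $n=\lceil16qn^*\rceil\ge K$. If $n>T$, the stationary bound suffices.

Otherwise put $\epsilon=\frac18\sqrt{K/n}$. In each cell of length $n$, give one uniformly random arm the Bernoulli mean $\frac12+\epsilon\varphi_1$, and give the others mean $\frac12$. By (4), the gaps have Hölder coefficient at most $\sqrt{K/n^*}\,(T/n^*)^s$ at each exponent $s\le q$. At $s=\beta$ this equals $\lambda$. At $s=\gamma$ it is at most $\Lambda$, because $\rho_K(\beta,\lambda)\le\rho_K(\gamma,\Lambda)$.

Condition on the past of a cell. Let $F_a$ be the $\varphi_1$-weighted fraction of its rounds in which $a$ is played, and let $\mathbb E_a$ denote expectation when $a$ is the favoured arm. Compare with the cell in which all means are $\frac12$. We have $\mathrm{kl}(\frac12,\frac12+z)\le4z^2$ for $0\le z\le\frac14$, so Pinsker's and Jensen's inequalities give
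$$\frac1K\sum_a\mathbb E_aF_a\le\frac1K+\sqrt{\frac{2n\epsilon^2}K}\le\frac34.$$
Each cell therefore costs at least $\epsilon n/12$. The total is at least $\epsilon T/24\ge c\,\rho_K(\beta,\lambda)/\sqrt q$. $\square$

**Proof of Corollary 3.** An honest certificate satisfies $\mathbb E\hat R\ge\mathbb E\,\mathrm{Reg}-1$. Lemma 10 thus supplies the terms $\sqrt{KT}+\rho_K(\beta,\lambda)$ in every lower bound. In case (ii), we also have $\Lambda T^{1-\gamma}K^\gamma\le\sqrt{KT}$.

For adaptive algorithms, apply Theorem 1 with $R=\tilde O(\sqrt{KT})$ and Theorem 2 with $R=\sqrt{KT}$, and use (1). This proves (i) and the case $s=3/2$ of (ii).

For arbitrary algorithms, let $R_2=\min\{\rho_K(2\gamma,\Lambda),\rho_1(\gamma,\Lambda)\}$. Substitution shows that $\Psi(R_2)=R_2$. If the expected regret exceeds $R_2$ on some stationary environment, then $\mathbb E\hat R\ge R_2-1$ there. Otherwise Theorem 1 applies with $R=R_2$. Theorem 2 with $R=\max\{\sqrt{KT},R_2\}$ gives the matching upper bound. $\square$

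**Proof of Theorem 4.** The lower bound is Lemma 10 with $(\gamma,\Lambda)=(\beta,\lambda)$.

For the upper bound, let $q=\lceil\beta\rceil$ and $n=\min\{T,\lfloor qn^*/8\rfloor\}$. The hypotheses give $n^*\ge9K$, and hence $n\ge qK$. We have
$$(q/8)^{\beta+1/2}<(q-1)!.$$
This is clear for $q<8$, and follows from $q!\ge q^{q+1/2}e^{-q}$ otherwise. By Lemma 11, every interval of $n$ rounds has an arm whose gap throughout is at most
$$\frac{\lambda(n/T)^\beta}{(q-1)!}=\sqrt{\frac Kn}\cdot\frac{(n/n^*)^{\beta+1/2}}{(q-1)!}<\sqrt{\frac Kn}.$$

Every phase except the last therefore has length at least $n$. By Cauchy–Schwarz,
$$\sum_i\sqrt{K(\tau_{i+1}-\tau_i)}\le\sqrt{KT(1+T/n)},$$
which has the claimed order.

Finally, the INF algorithm of Audibert and Bubeck (2009) has expected regret $O(\sqrt{Kn})$ against any fixed arm over $n$ rounds. Restarting it every $n$ rounds gives dynamic regret $O(T\sqrt{K/n})$, which has the same order. $\square$

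## Appendix D. Auxiliary Lemmas

The first lemma is the pigeonhole and Rolle argument of Suk (2024), with the factorial retained.

**Lemma 11.** *Let $q=\lceil\beta\rceil$. In an environment of $\Sigma(\beta,\lambda)$, every interval of $n\ge qK$ rounds has an arm whose gap is at most $\lambda(n/T)^\beta/(q-1)!$ throughout the interval.*

*Proof.* Let $m=q-1$. Some arm is optimal in $q$ of the rounds, so its gap function $f$ has zeros $y_0,\dots,y_m$ in the rescaled interval. By Rolle's theorem, $f^{(m)}$ vanishes somewhere in that interval, so $|f^{(m)}|\le\lambda(n/T)^{\beta-m}$ on it. The interpolation remainder formula at $y_1,\dots,y_m$ gives
$$f(y)=\frac{f^{(m)}(\xi)}{m!}\prod_{i=1}^m(y-y_i)$$
for some $\xi$ in the interval, and the bound follows. $\square$

**Lemma 12.** *Let $g(t)=f(t/T)$, where $f$ is $(\beta,\lambda)$-Hölder. Let $B$ be an interval of at most $w$ rounds, and put $q=\lceil\beta\rceil$ and $\zeta=\lambda(w/T)^\beta$.*

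*(a) On $B$, we can write $g=p+r$, where $p$ is a polynomial of degree less than $q$, $|r|\le\zeta$, and $|r(t)-r(s)|\le\zeta(|t-s|/w)^{\min\{\beta,1\}}$.*

*(b) Suppose $B$ contains $q$ consecutive intervals of common length $n\ge w/(8q)$, on each of which the average of $g$ has absolute value at most $z$. Then $\max_B|g|\le C_\beta(z+\zeta)$.*

*Proof.* Part (a) is Taylor's theorem, applied to $f$ and, when $\beta>1$, to $f'$.

For (b), rescale time so that the rounds of the $j$-th interval are $j+i/n$, for $0\le i<n$ and $0\le j<q$. Define the polynomial
$$\bar p(y)=\frac1n\sum_{i<n}p(y+i/n).$$
It has degree less than $q$ and is bounded by $z+\zeta$ at $0,\dots,q-1$. Its coefficients are therefore at most $C_\beta(z+\zeta)$.

In the monomial basis, the map $p\mapsto\bar p$ is triangular with unit diagonal, and its entries are bounded independently of $n$. Its inverse is thus bounded independently of $n$, so the coefficients of $p$ obey a bound of the same form. The rescaled interval $B$ lies in $[-8q,8q]$, and the claim follows. $\square$
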